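# An Asymptotically Exact Bayesian Trade-Off Between Treatment and Learning in Budgeted Dose-Finding Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dose-finding trial should treat its participants well and also recommend the right dose for each patient subgroup. We determine the rate of exchange between these aims in the model of Lee et al. (2020), which has random arrivals over $T$ rounds, a recruitment budget, and a cap on each subgroup's average toxicity. Let $R$ be the expected number of responses lost and $D$ the expected number of wrong recommendations. Both are averaged over a prior with a bounded density that is continuous almost everywhere on the decision boundaries. We assume monotone toxicity, a lowest dose known to be safe, a budget that is a fixed non-boundary fraction of $T$, and a probability of at most $1/T$ of violating each cap. As $T\to\infty$, every design with $D\to0$ satisfies $RD\ge\beta^2W^2/4-o(1)$. Here $\beta$ is a universal constant, and $W$ is an explicit integral over the decision boundaries involving the square root of the marginal cost of a patient. The constant is sharp at every regret level $\log^3T\ll R\ll\sqrt T$. It is approached arbitrarily closely by designs that do not use the prior.

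## 1 INTRODUCTION

A dose-finding trial is both an experiment and a course of treatment. With heterogeneous patients and a limited budget, the two roles disagree about whom to recruit. Treatment favors the subgroups that respond best. Learning favors those whose dose is in doubt, even if the drug does little for them.

Lee et al. (2020) formalized this conflict as the contextual constrained clinical trial (C3T) problem. They proposed one algorithm aimed at recommendation accuracy and another aimed at efficacy, and compared the two by simulation. This leaves open how many responses must be given up for a given accuracy, and which design gives up no more than that.

We answer both questions asymptotically, for performance averaged over a prior and under Assumptions 1–3 below. For $\log^3T\ll R\ll\sqrt T$, the least error of a safe design with regret at most $R$ is

$$D=\frac{\beta^2W^2/4+o(1)}{R}.$$

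The lower bound holds for all safe designs whose error vanishes, whatever their regret. When $W>0$, halving the number of wrong recommendations therefore doubles the number of lost responses.

The constant $W$ shows where the conflict lies. Errors occur near three kinds of boundary: a toxicity close to its limit, an efficacy close to its threshold, and two doses of nearly equal efficacy. Each boundary contributes the square root of the marginal cost of the patients needed to resolve it. Arrival rates, the budget and the safety constraint enter only through that cost. A boundary is free if optimal treatment already uses the doses concerned.

### 1.1 Related Works

The closest models are those of Lee et al. (2020) and Shen et al. (2020). Both give regret and error bounds for particular algorithms under a parametric toxicity curve, without matching lower bounds. The linear program for recruitment is due to Wu et al. (2015). Azriel et al. (2011) gave a qualitative form of the dilemma: always treating at the estimated maximum tolerated dose precludes strong consistency on all curves.

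For unconstrained bandits, the conflict between regret and identification goes back to Bubeck et al. (2011). It was developed by Degenne et al. (2019), Zhong et al. (2023) and Qin and Russo (2024). Simchi-Levi and Wang (2023) and Lin et al. (2026) trade regret against estimation error. These works treat fixed or worst-case instances.

Under a prior density, near-ties dominate and the rates change (Lai, 1987; Komiyama et al., 2023). For Bayesian best-arm identification, Jang et al. (2024) show that error $\delta$ needs about $1/\delta$ samples on average, up to logarithms; see also the preprint *The Shape of Sample Complexity in Bayesian Best-Arm Identification* (2026). A hyperbolic law is thus to be expected. What is new here, to our knowledge, is the exact constant, with treatment loss as the cost and under arrival, budget and safety constraints.

We borrow several ideas:

- The constant $\beta$ comes from sequentially testing the sign of a drift (Chernoff, 1961), in the 0–1 loss form of Lai (1988).
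- The reduction of a two-arm comparison to one drift follows Liang et al. (2022) and Adusumilli (2022).
- Our treatment stage treats bases of a linear program as arms and balances resources by feedback, as in Flajolet and Jaillet (2015). It eliminates arms as in Even-Dar et al. (2006).

The proofs use none of these papers' theorems.

## 2 CONTEXTUAL CONSTRAINED CLINICAL TRIAL (C3T) MODEL

There are $S\ge1$ subgroups and $K\ge2$ doses. In each of $T$ rounds a patient arrives, independently from subgroup $s$ with known probability $\pi_s>0$. The design skips the patient or assigns a dose $k$. It then observes independent outcomes $X\sim\mathrm{Ber}(q_{sk})$ for efficacy and $Y\sim\mathrm{Ber}(p_{sk})$ for toxicity. At most $B=\lfloor\rho T\rfloor$ patients may be enrolled. We call $(s,k)$ a *cell* and $\vartheta=(q_{sk},p_{sk})_{s,k}$ the *instance*.

The toxicity limit is $\zeta$ and the efficacy threshold is $\theta$. The correct recommendation $k_s^*$ is the most effective dose with $p_{sk}\le\zeta$ and $q_{sk}\ge\theta$. It is $0$ if there is no such dose.

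Apart from ties, the recommendations are determined by the signs of the *contrasts*

$$p_{sk}-\zeta,\qquad q_{sk}-\theta,\qquad q_{sj}-q_{sk}\quad(j<k).$$

A contrast $e$ concerns one subgroup and a set $I_e$ of one or two doses. It is *pivotal* if changing its sign alone changes the recommendation.

**Assumption 1.** The instance lies in the box $\Theta$ where all coordinates are in $[\kappa,1-\kappa]$ and $p_{s1}\le\zeta-\kappa$ for all $s$. The constant $\kappa>0$ is known, with $2\kappa<\zeta<1-\kappa$ and $\kappa<\theta<1-\kappa$.

**Assumption 2.** The fraction $\rho\in(0,1)$ differs from $\pi(A)=\sum_{s\in A}\pi_s$ for every set $A$ of subgroups. Let $\nu>0$ be the smallest of all $|\rho-\pi(A)|$ and all $\pi_s$.

The *face* $F_e$ is the set of interior points of $\Theta$ at which $e$ is the only vanishing contrast and is pivotal. On the hyperplane $e=0$, let $dA$ be Lebesgue measure in the coordinates left after eliminating one coordinate of $e$.

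**Assumption 3.** The prior has a bounded density $f$, supported on instances in $\Theta$ with toxicity nondecreasing in dose. As a function of $\vartheta$, $f$ is continuous at $dA$-almost every point of each face.

No shape is imposed on efficacy, and the prior may correlate subgroups and doses. All model constants stay fixed as $T\to\infty$.

## 3 THE TREATMENT–LEARNING FRONTIER

### 3.1 Problem Formulation

A design is *safe* if, for every $\vartheta\in\Theta$ and every $s$, the observed toxicity rate in subgroup $s$ exceeds $\zeta$ at the end of the trial with probability at most $1/T$.

Since safety constrains an average, doses may be mixed. Let $\mathcal Z_s$ be the set of distributions $z$ on doses with $\sum_kz_k(p_{sk}-\zeta)\le0$, and put

$$v_s=\max_{z\in\mathcal Z_s}q_s\cdot z,\qquad V=\max\Big\{\sum_sy_sv_s:\ 0\le y_s\le\pi_s,\ \sum_sy_s\le\rho\Big\}.$$

The second program recruits subgroups in decreasing order of $v_s$. Some are *full*, with $y_s=\pi_s$. One is *marginal* and is recruited in part. The rest are skipped. If $\lambda$ is the value $v_s$ of the marginal subgroup, then $V=\lambda\rho+\sum_s\pi_s(v_s-\lambda)_+$.

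With $X_t=0$ in rounds without enrollment, define

$$R_\vartheta=TV-\mathbb E_\vartheta\sum_tX_t,\qquad D_\vartheta=\sum_s\mathbb P_\vartheta(\hat k_s\ne k_s^*).$$

Let $R$ and $D$ be their prior averages. We seek $D_T^*(R_T)$, the infimum of $D$ over safe designs with $R\le R_T$.

### 3.2 Pricing a Patient

Define

$$m_s=\max(v_s,\lambda),\qquad \gamma_s=\max\Big\{0,\ \max_{k:\,p_{sk}>\zeta}\frac{q_{sk}-m_s}{p_{sk}-\zeta}\Big\},$$

$$c_{sk}=m_s-q_{sk}+\gamma_s(p_{sk}-\zeta).\tag{1}$$

An extra patient from subgroup $s$ displaces treatment worth $m_s$, and $\gamma_s$ is the price of toxicity. Thus $c_{sk}$ is the marginal cost of a patient in cell $(s,k)$. It is nonnegative (Section A.1).

On $F_e$, let $\sigma_e^2$ be the Bernoulli variance of a coordinate of $e$. It equals $\zeta(1-\zeta)$, $\theta(1-\theta)$ or $q_{sk}(1-q_{sk})$ for the three kinds of contrast. With $s$ the subgroup of $e$, set

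$$W=\sum_e\int_{F_e}\sigma_e\Big(\sum_{k\in I_e}\sqrt{c_{sk}}\Big)f\,dA.\tag{2}$$

A *grid test* with mesh $\ell>0$ sequentially observes a bounded number of independent $N(\mu\ell,\ell)$ increments. It stops at a time $\tau$, equal to $\ell$ times the number observed, and guesses the sign of $\mu$. It may randomize. Its risk is $\varrho(\mu)=\mathbb P_\mu(\text{wrong})+\mathbb E_\mu\tau$. Define

$$\beta_M=\inf_{\text{grid tests}}\int_{-M}^M\varrho(\mu)\,d\mu,\qquad\beta=\sup_M\beta_M.$$

Lemma 4 shows that $4\sqrt2/3\le\beta<\infty$.

### 3.3 C3T-Frontier

The design takes an exchange rate $r=r_T$ and a tolerance $\eta\in(0,1)$, and aims to minimize $R/r+rD$. Let $n_0$ be the power of two in $[r^2/\log^2T,\,2r^2/\log^2T)$. Put

$$\varepsilon_n=2\sqrt{(\log T)/n},\qquad\varepsilon=\varepsilon_{n_0},\qquad\omega_n=\sqrt{n\log T}+\log T.$$

The constants $h$, $M$, $C_*$ and a grid test $\mathcal T$ are fixed in Section C. They do not depend on $f$.

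The trial is divided into *blocks*. The *credit* of a subgroup is the sum of $\zeta-Y$ over its patients in the current block. A patient enrolled while this credit is negative receives dose 1 and is a *guard patient*. Other enrolled patients are *scheduled* and receive the doses described below. The *balance* $Z_s$ is the same sum over scheduled patients only. Recruitment ends when the budget is spent.

**Stage 0: run-in.** For $\lceil\log^3T\rceil$ rounds, enroll everyone at dose 1 as a guard patient.

**Stage 1: screening (one block).** Enroll everyone, and cycle through the doses within each subgroup. For $n=1,2,4,\dots,n_0$, form $\hat\vartheta$ from the first $n$ scheduled outcomes in every cell, clipped to $\Theta$. Call $e$ *doubtful* if $|e(\hat\vartheta)|\le2\varepsilon_n$. Stop when nothing is doubtful or when $n=n_0$.

**Stage 2: testing (one block).** Run this stage only if exactly one contrast $e$ is doubtful and it is pivotal under the estimated signs. Let $s$ be its subgroup. Let $\sigma_k^2$ be the Bernoulli variance of the coordinate of $e$ at dose $k$, and define

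$$P_\eta(\vartheta)=\inf_{z\in\mathcal Z_s}\,(m_s-q_s\cdot z+\eta)\sum_{k\in I_e}\frac{\sigma_k^2}{z_k}.\tag{3}$$

Let $z$ be a minimizer at $\hat\vartheta$. Put $\hat c=\hat m_s-\hat q_s\cdot z+\eta$ and $\hat P=P_\eta(\hat\vartheta)$.

Start from the optimal enrollment rates of the cells at $\hat\vartheta$. Remove total rate $\nu$ proportionally from subgroup $s$ if it is full or marginal, and otherwise from the marginal subgroup. Add the rates $\nu z$ to subgroup $s$. Call the resulting rates $u$. An arrival from $s'$ draws dose $k$ with probability $u_{s'k}/\pi_{s'}$ and is otherwise skipped.

The sign of $e$ is decided from this block's scheduled outcomes in two steps.

1. *Coarse looks.* Put $t_j=h4^{-j}$, and let $J$ be the largest integer with $t_J\ge\log^{-2}T$. For $j=J,\dots,0$, estimate $e$ by $\hat e$ from $\lceil t_jr^2\rceil$ outcomes per dose in $I_e$. Stop and report the sign of $\hat e$ if $r|\hat e|\sqrt{t_j}\ge h^{-1/4}+j$.
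2. *Batches.* If no look stops, run $\mathcal T$, whose mesh is $\ell$. Each increment is $\ell r\hat e/\sqrt{\hat P}$, computed from $\lceil\ell r^2z_k/\hat c\rceil$ fresh outcomes at each $k\in I_e$. Independent uniform noise on $[-\frac12,\frac12]$ is first added to each count.

The recommendations use the tested sign for $e$ and the Stage 1 signs for all other contrasts.

**Stage 3: treatment.** A *plan* consists of a full set $A$ and a marginal subgroup $s^\circ\notin A$ with $\pi(A)<\rho<\pi(A)+\pi_{s^\circ}$. It assigns to each of these subgroups a single dose or a pair $j<k$. A block runs a plan as follows.

- Enroll every arrival from $A$.
- Enroll an arrival from $s^\circ$ if the block's enrollment so far is less than $\rho$ times its elapsed rounds.
- For a pair, schedule $k$ if $Z_s\ge0$ and $j$ otherwise.

For $n=1,2,4,\dots$, run every surviving plan for one block of $n$ rounds. Let $\hat V$ be the largest value of $(\text{responses}-C_*\omega_{n'})/n'$ over completed Stage 3 blocks, where $n'$ is the block's length. Initially $\hat V=0$. Abort a block and discard its plan if, after some $t\le n$ rounds, either

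- (a) its responses number fewer than $t\hat V-C_*\omega_n$; or
- (b) some $Z_s<-C_*\omega_n$, or $Z_s>C_*\omega_n$ in a subgroup assigned a pair.

If no plan survives, recruitment stops.

### 3.4 Theoretical Analysis

All three statements hold under Assumptions 1–3. The proofs are in the supplementary material.

**Theorem 1 (lower bound).** For every sequence of safe designs and every $r_T\to\infty$,

$$\liminf_{T\to\infty}\,(R/r_T+r_TD)\ge\beta W.$$

Consequently, if $D\to0$, then $\liminf RD\ge\beta^2W^2/4\ge\frac89W^2$.

**Theorem 2 (upper bound).** Suppose $r_T/\log^3T\to\infty$ and $r_T/\sqrt T\to0$. For each $\eta$, C3T-Frontier is safe for all large $T$. For every prior satisfying Assumption 3,

$$\lim_{\eta\to0}\ \limsup_{T\to\infty}\,(R/r_T+r_TD)=\beta W.$$

The proof gives more than safety at the end. With probability $1-O(T^{-6})$, every subgroup's toxicity rate is at most $\zeta$ at all times after the run-in.

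**Corollary 3 (the frontier).** If $R_T/\log^3T\to\infty$ and $R_T/\sqrt T\to0$, then

$$R_T\,D_T^*(R_T)\longrightarrow\beta^2W^2/4.$$

When $W>0$, the formula cannot extend to $R_T\gg\sqrt T$. Two instances at distance $T^{-1/2}$ across a face have bounded Kullback–Leibler divergence over the whole trial. Every design therefore has $D$ at least of order $T^{-1/2}$.

## 4 DISCUSSION

### 4.1 When Learning Is Free

Suppose that, throughout the closed support of the prior, efficacy and toxicity increase strictly with dose and efficacy is a concave function of toxicity. Comparison faces then carry no weight.

In a full or marginal subgroup, the other faces cost nothing. On a toxicity face, $v_s=q_{sk}$ by Jensen's inequality, so $c_{sk}=0$. On an efficacy face, the dose concerned is the highest safe one. It has positive weight in an optimal mixture, so again $c_{sk}=0$.

For such curves, all of $W$ comes from subgroups that an efficacy-optimal trial would skip. In particular, $W=0$ when $S=1$.

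### 4.2 Limitations

The results are asymptotic prior averages and do not describe each fixed instance. Assumption 3 excludes priors confined to a one-parameter toxicity curve. Boundary values of $\rho$ are excluded, and for $R=O(\log^3T)$ we prove only the lower bound.

We have no closed form for $\beta$. The number of plans in Stage 3 grows exponentially with $S$. The design establishes what is attainable; it is not tuned for small trials, and we report no simulations.

## 5 CONCLUSION

Under Assumptions 1–3, and for $\log^3T\ll R\ll\sqrt T$, the optimal product of lost responses and wrong recommendations converges to $\beta^2W^2/4$. The constant separates into a universal sequential-testing factor and an explicit factor built from the marginal costs of patients. A design can approach it without knowing the prior.

## References

- Adusumilli, K. (2022). How to sample and when to stop sampling: the generalized Wald problem and minimax policies. arXiv:2210.15841.
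- Azriel, D., Mandel, M., and Rinott, Y. (2011). The treatment versus experimentation dilemma in dose finding studies. *J. Statist. Plann. Inference*, 141.
- Bubeck, S., Munos, R., and Stoltz, G. (2011). Pure exploration in finitely-armed and continuous-armed bandits. *Theoret. Comput. Sci.*, 412.
- Chernoff, H. (1961). Sequential tests for the mean of a normal distribution. *Fourth Berkeley Symposium*.
- Degenne, R., Nedelec, T., Calauzènes, C., and Perchet, V. (2019). Bridging the gap between regret minimization and best arm identification, with application to A/B tests. *AISTATS*.
- Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7.
- Flajolet, A. and Jaillet, P. (2015). Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800.
- Jang, K., Komiyama, J., and Yamazaki, K. (2024). Fixed confidence best arm identification in the Bayesian setting. *NeurIPS*.
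- Komiyama, J., Ariu, K., Kato, M., and Qin, C. (2023). Rate-optimal Bayesian simple regret in best arm identification. *Math. Oper. Res.*
- Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*, 15.
- Lai, T. L. (1988). Nearly optimal sequential tests of composite hypotheses. *Ann. Statist.*, 16.
- Lee, H.-S., Shen, C., Jordon, J., and van der Schaar, M. (2020). Contextual constrained learning for dose-finding clinical trials. *AISTATS*.
- Liang, A., Mu, X., and Syrgkanis, V. (2022). Dynamically aggregating diverse information. *Econometrica*, 90.
- Lin, Y.-S. W., Ham, D. W., and Bojinov, I. (2026). Benefits and costs of adaptive sampling. arXiv:2604.24652.
- Qin, C. and Russo, D. (2024). Optimizing adaptive experiments: a unified approach to regret minimization and best-arm identification. arXiv:2402.10592.
- Shen, C., Wang, Z., Villar, S. S., and van der Schaar, M. (2020). Learning for dose allocation in adaptive clinical trials with safety constraints. *ICML*.
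- Simchi-Levi, D. and Wang, C. (2023). Multi-armed bandit experimental design: online decision-making and adaptive inference. *AISTATS*.
- *The Shape of Sample Complexity in Bayesian Best-Arm Identification* (2026). arXiv:2612.24843.
- Wu, H., Srikant, R., Liu, X., and Jiang, C. (2015). Algorithms with logarithmic or sublinear regret for constrained contextual bandits. *NeurIPS*.
- Zhong, Z., Cheung, W. C., and Tan, V. Y. F. (2023). Achieving the Pareto frontier of regret minimization and best arm identification in multi-armed bandits. *TMLR*.

# Supplementary Material

## A PRELIMINARIES

### A.1 Accounting for Regret

Let $\varphi_s(\gamma)=\max_k\{q_{sk}-\gamma(p_{sk}-\zeta)\}$. Linear programming duality gives $v_s=\min_{\gamma\ge0}\varphi_s(\gamma)$. Hence

$$\Gamma_s=\{\gamma\ge0:\varphi_s(\gamma)\le m_s\}$$

is a nonempty interval. Its left endpoint is $\gamma_s$, and dose 1 shows that $\Gamma_s\subset[0,1/\kappa]$. It follows that $v_s$, $\lambda$, $m_s$ and $V$ are Lipschitz on $\Theta$.

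Write $c_{sk}(\gamma)$ for (1) with $\gamma$ in place of $\gamma_s$. For $\gamma\ge0$, all these costs are nonnegative exactly when $\gamma\in\Gamma_s$.

Fix any $\bar\gamma_s\in\Gamma_s$. Consider a period of $n$ rounds. Let $N$ be its total enrollment, $N_{sk}$ its cell counts, and $U_s$ the number of arrivals from $s$ not enrolled. Its *ledger* is

$$\mathcal A=\lambda(\rho n-N)+\sum_s(m_s-\lambda)U_s+\sum_{s,k}c_{sk}(\bar\gamma_s)N_{sk}+\sum_s\bar\gamma_s\sum_{\text{patients of }s}(\zeta-Y).\tag{4}$$

Substituting $V=\lambda\rho+\sum_s\pi_s(m_s-\lambda)$ gives

$$nV-\sum X-\mathcal A=\sum(q-X)+\sum_s(m_s-\lambda)(\pi_sn-\text{arrivals from }s)+\sum_s\bar\gamma_s\sum_{\text{patients of }s}(Y-p).\tag{5}$$

Here $q$ and $p$ are the means of the patient's cell. The right side is a martingale, so $R_\vartheta=\mathbb E_\vartheta\mathcal A$ for the whole trial.

**Lemma 1.** Every safe design satisfies $R_\vartheta+S/\kappa\ge\sum_{s,k}c_{sk}\mathbb E_\vartheta N_{sk}\ge0$.

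*Proof.* Take $\bar\gamma_s=\gamma_s$. The first two terms of (4) are nonnegative. Safety gives $\mathbb E\sum(Y-\zeta)\le T\cdot T^{-1}=1$ in each subgroup. ∎

### A.2 The Price of a Contrast

**Lemma 2.** Fix a contrast $e$ with subgroup $s$.

1. For $k\in I_e$, the function $c_{sk}$ on $\Theta$ is continuous at every point of $F_e$.
2. For $\eta\in(0,1)$, $P_\eta$ is continuous on $\Theta$, with $\eta/C\le P_\eta\le C$. The infimum in (3) is attained, and minimizers satisfy $z_k\ge\eta/C$ on $I_e$. The constant $C$ does not depend on $\eta$.
3. On $F_e$, $\sqrt{P_\eta}$ decreases to $\sigma_e\sum_{k\in I_e}\sqrt{c_{sk}}$ as $\eta\downarrow0$.

*Proof.* (1) On a toxicity face, the bounded factor $\gamma_s$ multiplies $p_{sk}-\zeta$, which tends to zero. On the other faces no toxicity equals $\zeta$, so $\gamma_s$ itself is continuous.

(2) Put weight $\kappa/4$ on each dose of $I_e$ and the rest on dose 1. This mixture lies in $\mathcal Z_s$, so $P_\eta\le C$. Since $m_s\ge q_s\cdot z$ on $\mathcal Z_s$, the objective is at least $\eta\sigma_k^2/z_k$. This gives both lower bounds and attainment.

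Mixing in a little of dose 1 makes any feasible mixture strictly feasible. Thus $\mathcal Z_s$ varies continuously with $\vartheta$, and so does $P_\eta$.

(3) Clearly $P_\eta\downarrow P_0$. By homogeneity,

$$P_0=\inf\Big\{\sum_kz_k(m_s-q_{sk}):\ z\ge0,\ \sum_{k\in I_e}\frac{\sigma_k^2}{z_k}\le1,\ \sum_kz_k(p_{sk}-\zeta)\le0\Big\}.$$

This program is convex, and dose 1 supplies Slater's condition. Dualize the last constraint with a multiplier $\gamma\ge0$. The inner infimum is $-\infty$ unless $\gamma\in\Gamma_s$. For $\gamma\in\Gamma_s$, Cauchy–Schwarz shows that it equals $\big(\sum_{k\in I_e}\sigma_k\sqrt{c_{sk}(\gamma)}\big)^2$.

On $F_e$, pivotality forces $p_{sk}\le\zeta$ for $k\in I_e$. The maximum over $\Gamma_s$ is therefore at the left endpoint $\gamma_s$. ∎

### A.3 Testing a Sign

We use two standard facts.

*Normal approximation.* Add independent uniform noise on $[-\frac12,\frac12]$ to a $\mathrm{Bin}(n,p)$ variable. By the local limit theorem, the result is within $o(1)$ of $N(np,np(1-p))$ in total variation, uniformly for $p\in[\kappa,1-\kappa]$. Rounding the normal variable gives the reverse approximation.

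*Truncation.* Stop a sign test at the first grid time at least $M$, and guess by the sign of the accumulated sum. With $\Phi$ the normal distribution function, this raises the integrated risk by at most

$$\int_{\mathbb R}\Phi(-|\mu|\sqrt M)\,d\mu\le M^{-1/2}.\tag{6}$$

**Lemma 3.** Let $h\le1$, $a=h^{-1/4}$ and $t_j=h4^{-j}$ for $j=J,\dots,0$. Suppose estimates $\hat x_j$ of $x$ satisfy

$$\mathbb P\big(|\hat x_j-x|\sqrt{t_j}\ge u\big)\le2e^{-u^2/2}\quad\text{for all }u\ge0.$$

Stop and report the sign at the first look with $|\hat x_j|\sqrt{t_j}\ge a+j$. Let $t$ be the value of $t_j$ at the last look made. Then, for every $H>0$ and a universal constant $C$,

$$\int_{-H}^H\big[\mathbb P(\text{wrong report})+\mathbb Et\big]\,dx\le C(h^{1/4}+Ht_J),$$

$$\mathbb P(\text{no report})\le2\exp\big(-(|x|\sqrt h-a)_+^2/2\big).$$

*Proof.* A wrong report at look $j$ has probability at most $2\exp(-(a+j+|x|\sqrt{t_j})^2/2)$. Integrating and summing over $j$ gives at most $Ch^{-1/2}e^{-a^2/2}\le C'h^{1/4}$.

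Passing look $j$ has probability at most $2\exp(-(|x|\sqrt{t_j}-a-j)_+^2/2)$. The case $j=0$ is the second claim. The integral of this bound is at most $C(a+j)/\sqrt{t_j}$. Therefore

$$\int_{-H}^H\mathbb Et\,dx\le2Ht_J+C\sum_{j\ge1}(a+j)\sqrt{t_j}\le2Ht_J+C'h^{1/4}.\qquad∎$$

**Lemma 4.** $4\sqrt2/3\le\beta<\infty$.

*Proof.* Apply Lemma 3 to Gaussian sample means with $h=1$, $H=M$ and $t_J\le1/M$. If there is no report, guess by the sign at time 1. This bounds $\beta_M$ uniformly in $M$.

For the lower bound, put $t=\min(\mathbb E_\mu\tau,\mathbb E_{-\mu}\tau)$. One of the two Kullback–Leibler divergences between the stopped experiments equals $2\mu^2t$. By Pinsker's inequality,

$$\varrho(\mu)+\varrho(-\mu)\ge1-|\mu|\sqrt t+2t\ge1-\mu^2/8.$$

Integrate over $0\le\mu\le\sqrt8$. ∎

## B PROOF OF THEOREM 1

### B.1 A Line Through a Face

Fix $\vartheta_1\in F_e$, and let $s$ be the subgroup of $e$. Fix constants $0<\sigma'\le\sigma_e(\vartheta_1)$ and $c_k'\ge0$ for $k\in I_e$, not all zero.

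Define $\vartheta_1(\mu)$ by shifting the coordinate of $e$ at each dose $k\in I_e$ by $\pm\mu\sigma'\sqrt{c_k'}/r$. The sign is that of the coordinate's coefficient in $e$. Then

$$e(\vartheta_1(\mu))=\mu\Lambda/r,\qquad\Lambda=\sigma'\sum_{k\in I_e}\sqrt{c_k'}.$$

**Lemma 5.** If $r\to\infty$, every sequence of designs satisfies, for each fixed $M$,

$$\liminf_T\int_{-M}^M\Big[\mathbb P_{\vartheta_1(\mu)}(\hat k_s\ne k_s^*)+r^{-2}\sum_{k\in I_e}c_k'\,\mathbb E_{\vartheta_1(\mu)}N_{sk}\Big]d\mu\ge\beta_M-M^{-1/2}.$$

*Proof.* Fix a mesh $\ell$ and write $\sigma=\sigma_e(\vartheta_1)$. For each $k$ with $c_k'>0$, divide the outcomes of the moving coordinate into batches of size

$$n_k=\big\lceil\ell r^2\sigma^2/(\sigma'^2c_k')\big\rceil.$$

Each batch costs $c_k'n_k\ge\ell r^2$. Standardize a batch sum at $\mu=0$. Its mean is then $\pm\mu\sqrt\ell+o(1)$ and its variance is $1+o(1)$, uniformly in $|\mu|\le M$.

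One $N(\mu\ell,\ell)$ increment can therefore simulate a batch at either dose, with total variation error $o(1)$. Transform the increment affinely, round it to an admissible count, and order the outcomes at random. This procedure does not use $\mu$.

Now construct a grid test by simulating the design. Arrivals and all other outcomes have known laws. Observe a new increment whenever the design needs a new batch.

If the design finishes, guess "positive" exactly when its recommendation for $s$ is the correct one on the side $e>0$. If it needs more than $\lceil M/\ell\rceil$ batches, stop and guess by the sign of the sum of the increments.

At most two batches are partly used, so

$$\tau\le r^{-2}\sum_kc_k'N_{sk}+2\ell.$$

Both $\tau$ and the number of batches are bounded independently of $T$. Hence the simulation error in the risk is $o(1)$. By (6), $\beta_M$ is at most the integral in the lemma plus $4M\ell+M^{-1/2}+o(1)$. Let $T\to\infty$ and then $\ell\to0$. ∎

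### B.2 Integration over the Faces

Put $L_\vartheta=rD_\vartheta+(R_\vartheta+S/\kappa)/r$. By Lemma 1, $L_\vartheta\ge0$. Also $R/r+rD=\int fL_\vartheta\,d\vartheta-o(1)$.

Let $w$ be the integrand in (2), and fix $\alpha\in(0,1)$. Take a point of $F_e$ at which $f$ is continuous and $w>0$. By Lemma 2(1), it has a neighborhood $O\subset\Theta$ and constants $f',\sigma',c_k'$ such that:

- no contrast other than $e$ vanishes on $O$;
- $f\ge f'$ and $c_{sk}\ge c_k'$ on $O$, for $k\in I_e$;
- $\sigma_e\ge\sigma'$ and $f'\Lambda\ge\alpha w$ on $O\cap F_e$.

Let $Q\subset O\cap F_e$ be compact. The map $(\vartheta_1,\mu)\mapsto\vartheta_1(\mu)$ on $Q\times[-M,M]$ is injective, with Jacobian $\Lambda/r$. For large $T$ its image $Q_T$ lies in $O$.

Take $M$ large enough that $\beta_M>M^{-1/2}$. Lemma 1, Lemma 5 and Fatou's lemma give

$$\liminf_T\int_{Q_T}fL_\vartheta\,d\vartheta\ \ge\ f'\Lambda(\beta_M-M^{-1/2})\int_QdA\ \ge\ \alpha(\beta_M-M^{-1/2})\int_Qw\,dA.$$

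Countably many such neighborhoods cover almost all face points with $w>0$. By inner regularity, finitely many disjoint compact sets $Q$ of this kind carry all but an arbitrarily small part of $W$. Their images $Q_T$ are disjoint for large $T$. Sum over them, then let $\alpha\to1$ and $M\to\infty$. This proves the first claim.

Suppose now that $D\to0$. Put $R'=R+S/\kappa+1\ge1$ and $D'=D+T^{-2}$. Then $r=\sqrt{R'/D'}\to\infty$, and

$$2\sqrt{R'D'}\ge R/r+rD\ge\beta W-o(1).$$

Since $R\le T$, we have $R'D'-RD\to0$. Lemma 4 gives the numerical bound. ∎

## C PROOF OF THEOREM 2

Implied constants may depend on the model, on $\sup f$, and on the fixed design parameters. They do not depend on $T$ or $\vartheta$. Note that

$$\varepsilon\asymp(\log T)^{3/2}/r,\qquad r\varepsilon^2\to0.$$

We analyze the run that ignores the overall budget. Enforcing the budget loses at most $(N-B)_+$ responses. Hence

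$$R_\vartheta\le1+\mathbb E_\vartheta\sum_{\text{blocks}}\big[\mathcal A+(N-\rho n)_+\big],\tag{7}$$

where $n$ and $N$ inside the sum refer to the block, and the run-in counts as a block. We call the bracket the block's *charge*. In the ledger, we take $\bar\gamma_s$ to minimize $\varphi_s$.

### C.1 A Good Event and Safety

Let $\mathcal G$ be the following event. In each sequence listed below, every sum of $n$ consecutive terms is within $2\sqrt{n\log T}$ of the sum of its conditional means.

- Over rounds: the indicator of an arrival from a given set of subgroups, the indicator that a given cell is drawn in Stage 2, and $X-q$.
- Over one subgroup's guard patients, and separately over its scheduled patients: $Y-p$.
- Over one subgroup's scheduled patients in Stage 2: the toxicity probability of the drawn dose.
- Over one cell's scheduled patients in Stage 1: $X$ and $Y$.

Azuma–Hoeffding and a union bound give $\mathbb P(\mathcal G^c)=O(T^{-6})$. The complement thus contributes $o(1)$ to $R/r+rD$. Pathwise claims below are made on $\mathcal G$. By (5), a period of $n$ rounds satisfies

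$$\mathcal A=nV-\sum X+O(\omega_n).\tag{8}$$

We repeatedly use

$$2\sqrt{n\log T}-an\le(\log T)/a\qquad(a>0).\tag{9}$$

While a subgroup's credit is negative, it receives only dose 1. Each such patient adds at least $\kappa$ to the credit in expectation. By (9), the credit never falls below $-1-(\log T)/\kappa$.

Let $G_s$ be the subgroup's number of guard patients in a block. Just before the last one, the credit is negative. At that moment,

$$Z_s+\kappa(G_s-1)-2\sqrt{(G_s-1)\log T}<0.$$

Taking the maximum over the block, we obtain

$$G_s=O\big(\log T+\max(-Z_s)_+\big).\tag{10}$$

There are $O(\log T)$ blocks, so the total negative credit is $O(\log^2T)$. The run-in gives each subgroup a sum $\sum(\zeta-Y)$ of order $\log^3T$. For large $T$, the toxicity rate is therefore at most $\zeta$ at all later times. This proves safety, wherever the budget ends recruitment.

### C.2 Charge of Stage 3

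We show that Stage 3 has prior expected charge $O(\log^3T)$.

**Gaps.** For almost every instance in the support of $f$, there is a unique optimal plan. In each subgroup, the optimal mixture has one of two forms:

- a single dose with $p<\zeta$, in which case $\bar\gamma_s=0$;
- a pair $j<k$ with $p_{sj}<\zeta<p_{sk}$, in which case $\bar\gamma_s=(q_{sk}-q_{sj})/(p_{sk}-p_{sj})>0$.

Let $g=\min_{s,k}|p_{sk}-\zeta|$. Let $\Delta$ be the smallest of $1$ and the following quantities:

- $v_s-q_{sk}+\bar\gamma_s(p_{sk}-\zeta)$, for doses outside the optimal mixture;
- $q_{sk}-q_{sj}$, for optimal pairs;
- $|v_s-v_{s'}|$, for $s\ne s'$.

Fix the toxicities and the supports of the optimal mixtures. Up to sign, each listed quantity is then affine in $q$, with some coefficient of magnitude at least $1/2$. Given the toxicities, $\{\Delta\le x\}$ therefore has Lebesgue measure $O(x)$. Since $f$ is bounded,

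$$\mathbb P(g\le x)=O(x),\qquad\mathbb P(g\Delta\le x)=O\big(x\log(1/x)\big)\qquad(x\le1/2).\tag{11}$$

**Every plan keeps pace.** Within a block, $N-\rho t$ drifts toward zero at rate at least $\nu$. By (9), $|N-\rho t|=O(\log T)$.

Every term of (4) is consequently at least $-O(\log T)$. By (8), responses never exceed $tV+O(\omega_n)$. Thus $\hat V\le V$ if $C_*$ is large enough.

**The optimal plan survives.** Under the optimal plan, a negative balance has upward drift at least $g$. For a pair, a nonnegative balance has downward drift at least $g$.

Put $\omega^*=\min\{\omega_n,(\log T)/g\}$. Then $Z_s\ge-O(\omega^*)$ always, and $|Z_s|=O(\omega^*)$ for pairs. By (10), $G_s=O(\omega^*)$.

Scheduled cells have zero cost, no full subgroup is skipped, and $\bar\gamma_s=0$ for single doses. Hence $\mathcal A=O(\omega^*)$ throughout the block, and responses are at least $tV-O(\omega_n)$. These implied constants do not involve $C_*$. We fix $C_*$ large enough that neither (a) nor (b) can discard this plan.

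**Every block is cheap.** For $n\ge2$, the optimal plan's previous block gives $\hat V\ge V-O(\omega_n/n)$. Rule (a) and (8) then imply $\mathcal A=O(\omega_n)$ for every block, whether completed or aborted. For $n=1$ this bound is trivial.

**Other plans are eliminated.** Suppose a plan completes a block with $\omega_n\le c\,g\Delta n$, where $c$ is a sufficiently small constant. Since $\mathcal A=O(\omega_n)$ and no term is below $-O(\log T)$, each term of (4) is $O(\omega_n)$.

By (b) and (10), there are $O(\omega_n)$ guard patients. Each subgroup in the plan thus has at least $\nu n/2$ scheduled patients. Over these patients, $\sum(\zeta-p)=Z_s+O(\omega_n)$.

Rule (b) now forces a single dose to have $p<\zeta$. With monotone toxicity, it also forces a pair to have $p_{sj}<\zeta<p_{sk}$. For a pair with scheduled counts $n_j$ and $n_k$,

$$n_j(p_{sk}-p_{sj})=(n_j+n_k)(p_{sk}-\zeta)+O(\omega_n),$$

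and symmetrically for $n_k$. Every dose in the plan is therefore used at least $g\nu n/4$ times. Three conclusions follow.

1. A positive cost $c_{sk}(\bar\gamma_s)$ is at least $\Delta$. The third term of (4) therefore forces every cell in the plan to have zero cost. So the plan uses only optimally full or marginal subgroups, and only doses in their optimal mixtures.
2. The plan cannot use just the safe member of an optimal pair. That would make the fourth term at least $\Delta g\nu n/4$.
3. Every optimally full subgroup is full in the plan. Otherwise at least $\nu n/2$ of its arrivals are skipped, and the second term is at least $\Delta\nu n/2$.

Together with $\pi(A)<\rho<\pi(A)+\pi_{s^\circ}$, these conclusions identify the plan as the optimal one.

**Total.** Every other plan disappears by $n=O((\log T)/(g\Delta)^2)$. Summing over the doubling blocks, the charge of Stage 3 is at most a constant times

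$$\log T\cdot\min\Big\{\sqrt T,\frac1{g\Delta}\Big\}+\log^2T\cdot\min\Big\{\sqrt T,\frac1g\Big\}.$$

By (11), its prior expectation is $O(\log^3T)=o(r)$.

### C.3 Charge and Errors of Stages 0 and 1

The run-in has charge $O(\log^3T)$.

In Stage 1, (10) bounds each subgroup's guard patients by a constant times its scheduled patients, plus $O(\log T)$. Screening up to $n$ therefore takes $O(n+\log T)$ rounds. Its charge is of the same order.

At each check, $\|\hat\vartheta-\vartheta\|_\infty\le\varepsilon_n$. Screening continues past $n$ only if some $|e(\vartheta)|\le4\varepsilon_n$, which has prior probability $O(\varepsilon_n)$. The prior expected charge is thus

$$O\Big(\log T+\sum_{n=2^i<n_0}n\varepsilon_n\Big)=O\big(\log T+\sqrt{n_0\log T}\big)=o(r).$$

Every contrast that is not doubtful has the correct sign. Two contrasts can remain doubtful only if both are at most $4\varepsilon$ in magnitude at $\vartheta$. Their linear parts are not proportional, so this has prior probability $O(\varepsilon^2)=o(1/r)$.

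In all other cases, a recommendation is wrong only if Stage 2 reports the wrong sign. Then just one subgroup is affected.

### C.4 Charge and Errors of Stage 2

Suppose Stage 2 tests $e$, so that $|e(\vartheta)|\le4\varepsilon$.

**Charge.** The rates $u$ are feasible and sum to $\rho$. At $\hat\vartheta$ they are safe in every subgroup, and their value is

$$V(\hat\vartheta)-\nu(\hat m_s-\hat q_s\cdot z)\ge V(\hat\vartheta)-\nu\hat c.$$

At $\vartheta$, they therefore lose at most $\nu\hat c+O(\varepsilon)$ per round. Their mean toxicity in each subgroup is at most $\zeta+\varepsilon$.

Over $n=O(r^2)$ rounds, each balance is at least $-O(\varepsilon n+\omega_n)=-O(\varepsilon r^2)$. By (10), there are $O(\varepsilon r^2)$ guard patients. Each $k\in I_e$ consequently has at least $\nu z_kn-O(\varepsilon r^2)$ scheduled outcomes.

Let $t$ be the time of the last coarse look, and let $\tau$ be the stopping time of $\mathcal T$. Put $\tau=0$ if $\mathcal T$ is not run. The test needs at most $tr^2+\tau r^2z_k/\hat c+O(1)$ outcomes at dose $k$. By Lemma 2(2), $z_k\ge\eta/C$. The block therefore lasts at most

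$$(C_\eta t+\tau/\hat c)\,r^2/\nu+O(\varepsilon r^2)$$

rounds, where $C_\eta$ depends only on $\eta$ and the model.

Since $r^2=o(T)$, Stages 0–2 finish before the horizon or the budget is reached. By (8), and after enlarging $C_\eta$, the block's charge is at most

$$(C_\eta t+\tau)\,r^2+O(\varepsilon r^2).\tag{12}$$

The instances concerned have prior mass $O(\varepsilon)$. The remainder in (12) thus contributes $O(\varepsilon^2r)=o(1)$ to $R/r$.

**Risk along a line.** Generate this block's outcomes in advance as independent sequences, one per cell. The verdict, $t$ and $\tau$ are then functions of those sequences, the added noise and $\hat\vartheta$. Condition on screening data with $\|\hat\vartheta-\vartheta\|_\infty\le\varepsilon$, and put $x=r\,e(\vartheta)$.

By Hoeffding's inequality, Lemma 3 applies to the coarse estimates $r\hat e$. Take $H=4\varepsilon r=O(\log^{3/2}T)$, so that $Ht_J\to0$.

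Each batch increment has mean $\ell x/\sqrt{\hat P}$. Because $\hat P=\hat c\sum_{k\in I_e}\hat\sigma_k^2/z_k$, its variance is $\ell(1+o(1))$. By normal approximation, the batch step has risk $\varrho(x/\sqrt{\hat P})+o(1)$, uniformly. Here $\varrho$ is the continuous risk function of $\mathcal T$.

Using (6), and refining the mesh if necessary, choose $\mathcal T$ with

$$\tau\le M+1,\qquad\int_{-M}^M\varrho\le\beta+2M^{-1/2}.$$

Parametrize $\vartheta$ by $x$ and a point $\vartheta_1$ of the hyperplane $e=0$, moving one coordinate of $e$. Then $d\vartheta=dx\,dA/r$. By (12), this contrast contributes to $R/r+rD$ at most

$$\int dA(\vartheta_1)\int_{|x|\le H}f(\vartheta)\,\mathbb E\Big[\mathbf 1\{e\text{ tested}\}\big(\mathbf 1\{\text{wrong sign}\}+C_\eta t+\tau\big)\Big]dx+o(1).\tag{13}$$

Here the expectation is restricted to accurate screening data. Lemma 3 bounds the inner integral uniformly in $T$ and $\vartheta_1$.

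For almost every $\vartheta_1\notin F_e$, the inner integral eventually vanishes. Either $\vartheta_1\notin\Theta$, or the other contrasts have fixed signs nearby and $e$ is not pivotal.

For almost every $\vartheta_1\in F_e$, we have $f(\vartheta)\to f(\vartheta_1)$ and $\hat P\to P:=P_\eta(\vartheta_1)$, uniformly in $|x|\le H$. Split the batch contribution at $|x|=M\sqrt P$. The limit superior of the inner integral is then at most $f(\vartheta_1)$ times

$$\sqrt P\,(\beta+2M^{-1/2})+C_\eta'h^{1/4}+2(M+2)\int_{|x|>M\sqrt P}e^{-(|x|\sqrt h-h^{-1/4})_+^2/2}\,dx.$$

Recall that $\eta/C\le P\le C$. Choose $h$ small and then $M$ large, so that this expression is at most $\beta\sqrt P+\eta$. These choices depend only on $\eta$ and the model constants.

### C.5 Total Bound

Apply the reverse Fatou lemma to (13), and add the bounds of Sections C.2 and C.3. This gives

$$\limsup_T\,(R/r+rD)\le\sum_e\int_{F_e}\big(\beta\sqrt{P_\eta}+\eta\big)f\,dA.$$

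By Lemma 2 and dominated convergence, the right side tends to $\beta W$ as $\eta\to0$. Theorem 1 gives the reverse inequality. ∎

## D PROOF OF COROLLARY 3

Take safe designs with $R\le R_T$ whose errors are within $o(1/R_T)$ of $D_T^*(R_T)$. Along any subsequence on which $R_TD$ is bounded, $D\to0$. Theorem 1 applies along that subsequence and gives

$$\liminf R_TD_T^*(R_T)\ge\beta^2W^2/4.$$

For the converse, suppose first that $W>0$. Fix $\alpha\in(0,1)$ and take $r=2\alpha R_T/(\beta W)$. By Theorem 2, letting $\eta\to0$ slowly enough gives safe designs with $R/r+rD\to\beta W$.

By Lemma 1, $R/r\ge-o(1)$, so $rD$ is bounded and $D\to0$. Theorem 1 then gives $(R/r)(rD)\ge\beta^2W^2/4-o(1)$. These bounds on the sum and the product force both $R/r$ and $rD$ to converge to $\beta W/2$.

Hence $R\sim\alpha R_T$, so the designs are eventually feasible, and $R_TD\to\beta^2W^2/(4\alpha)$. Let $\alpha\to1$.

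If $W=0$, take $r=R_T$. The same construction gives $R=o(R_T)$ and $D=o(1/R_T)$. ∎
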